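\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{discussion*}{Discussion}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\M}{\mathcal M_n}
\newcommand{\risk}{\mathcal R_p}
\newcommand{\AM}{\mathcal R_p^{0-1}}
\DeclareMathOperator{\sign}{sign}

\title{Minimax rates for imbalanced boosting:\\ how many minority examples can the majority replace?}
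\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for imbalanced classification usually read like their balanced counterparts, with the sample size $n$ replaced by the expected number $np$ of minority examples. We ask whether this substitution is right for boosting, where the classes are separated with margin $1/u$ by a vote of simple classifiers. It is not: most of the price of a small margin can be paid by the majority class. (1) For votes of halfspaces in $\R^d$, $d\ge2$, the minimax balanced error is, up to a logarithmic factor,
\[
\frac{u}{np}+\frac{u^{2d/(d+1)}}{n\,p^{d/(d+1)}}
\]
whenever this quantity is less than one. We also find the rate for overlapping classes. It is attained by matching minority examples with majority neighbors in a learned metric, whereas norm-constrained risk minimization with class weights does no better than $u^{2d/(d+1)}/(np)$. (2) For base classes of VC dimension $V$, the optimal worst-case rate under strong imbalance is $Vu/(np)$, instead of the $Vu^2/(np)$ that boosting theory suggests.
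\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair whose label $Y\in\{-1,1\}$ equals $+1$ with a small probability $p$. The misclassification probability says little in this situation, since ignoring the rare class costs only $p$. A common replacement is the average of the false negative and false positive rates, known as the balanced or AM risk \citep{menon}. A sample of size $n$ holds about $np$ positive examples and a far larger number of negative ones. We are interested in what these additional negative examples are worth.

Much of the existing theory suggests that they are worth little. \citet{aps} study balanced empirical risk minimization (ERM) and balanced nearest neighbors under \emph{relative rarity}, meaning that $p\to0$ as $n\to\infty$. For VC-type classes, and in particular for linear scores with a norm constraint $\|\beta\|\le u$, they recover the classical slow and fast rates with $np$ in the role of $n$. \citet{chatterji} prove that discarding the excess majority examples is minimax optimal in certain nonparametric models. Other works deal with oversampling \citep{xia}, class-dependent margins \citep{cao,cortes}, or the limiting behavior of linear classifiers \citep{owen,glasserman,lyu}. At the other extreme, some classes can be learned from examples of a single label \citep{natarajan,hanneke}, but this requires a structure that halfplanes already lack.

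\citet{aps} name balanced boosting among the intended applications of their fast rates. Boosting also produces norm-constrained linear scores. Its features are the members of a base class, or \emph{dictionary}, and an $\ell_1$ constraint $u$ corresponds to a margin $1/u$ \citep{sfbl}. For an infinite dictionary these scores generally do not form a VC-type class, and the difficulty of the problem is governed by $u$. Without imbalance, this dependence is well understood. The optimal error for dictionaries of VC dimension $V$ is $Vu^2/n$, as long as $u$ is at most exponential in $V$ \citep{lr}. For halfspaces in $\R^d$, the relevant dimension is of order $u^{2d/(d+1)}$ \citep{aghm}. The substitution of $np$ for $n$ thus predicts the rates $Vu^2/(np)$ and $u^{2d/(d+1)}/(np)$, and practical variants of boosting do proceed by reweighting or undersampling \citep{sun,seiffert}. To our knowledge, the following question has not been raised.
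\begin{quote}
\emph{Does the price of a small margin have to be paid in minority examples?}
\end{quote}

We show that only a part of it does. The reason is the one behind matched case-control studies \citep{breslow}. When negative examples abound, a positive example can be compared with a negative one on which most of the dictionary takes the same value. This comparison has a small variance, and so reveals more quickly which features matter. A point with no such neighbor can be declared positive at a small cost. Our contributions are the following.

\smallskip\noindent
{\bf 1.} We introduce a matching rule and prove a risk inequality for it, valid for every distribution and every VC dictionary. For halfspaces, we prove a lower bound which agrees with it up to a factor $\log n$, for all values of $n$, $p$, $u$ and of the overlap between the classes. With separated classes, the effective sample size is $np^{d/(d+1)}$ as long as $p\ge u^{1-d}$. For smaller $p$ the rate is $u/(np)$, whose exponents do not depend on the dimension.

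\smallskip\noindent
{\bf 2.} We prove that constrained balanced ERM does not achieve this. Its worst-case error remains at least of order $u^{2d/(d+1)}/(np)$, however large the majority class.

\smallskip\noindent
{\bf 3.} For general dictionaries under strong imbalance, we obtain the worst-case rate $Vu/(np)$ up to universal constants. We also locate the imbalance at which the dependence on $u$ passes from quadratic to linear.

\smallskip
The closest earlier work is that of \citet{aghm}, which does not consider imbalance. Their graph separation boosting separates all pairs of oppositely labeled examples with $O(u\log n)$ base classifiers. Its error is at most of order $(u+u^{d^*})/n$ up to logarithms, where $d^*$ is the dual VC dimension. These two terms reappear in our bound for one value of the step size. What we add is that the second term can be charged to the majority alone, and that comparing votes locally yields the whole optimal trade-off. Our tools are $(i)$ the reweighting technique of \citet{cw}, combined with multiplicative updates \citep{littlestone} whose step size trades one type of error for the other, as in \citet{hll}; $(ii)$ the leave-one-out argument of \citet{hlw}; and $(iii)$ discrepancy estimates for halfspaces \citep{alexander,ball,mat95}, whose relevance to boosting was established by \citet{aghm}.

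\medskip\noindent
\textbf{Outline.} Section~\ref{sec:def} describes the model. The matching rule and the results for general dictionaries appear in Section~\ref{sec:upper}. Section~\ref{sec:sharp} treats halfspaces and balanced ERM, and Section~\ref{sec:ill} works out the resulting learning frontier. Complete proofs are gathered in the appendix.

\section{Definition and notation}\label{sec:def}

The pair $(X,Y)\in\cX\times\{-1,1\}$ has law $P$, with $p=\PP(Y=1)\in(0,1/2]$. We write $P_+$ and $P_-$ for the conditional laws given $Y=1$ and $Y=-1$, and we observe $n$ independent copies $(X_i,Y_i)$. The AM risk of a classifier $f:\cX\to\{-1,1\}$ is
\[
\AM(f)=\tfrac12\big(P_+(f(X)=-1)+P_-(f(X)=1)\big).
\]

A \emph{dictionary} is a nonempty class $\cH$ of functions $\cX\to\{-1,1\}$ such that $\cH=-\cH$. Its VC dimension is at most $V<\infty$, and we set $\Lambda=V\log(n+2)$. We make the usual measurability assumptions, which hold for countable and for semialgebraic dictionaries. For $u\ge1$, the class of \emph{votes} is
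\[
\cG_u=\Big\{b+\sum_{j=1}^J\beta_jh_j\ :\ J\ge0,\ b\in\R,\ h_j\in\cH,\ \beta_j\ge0,\ \sum_j\beta_j\le u\Big\}.
\]
The hinge loss of a score $g$ is $\ell_g(x,y)=\max(0,1-yg(x))$, and its balanced risk is $\risk(g)=(P_+\ell_g+P_-\ell_g)/2$. For $\lambda\in[0,1]$, let $\cP(p,u,\lambda)$ be the set of laws with minority probability $p$ under which $\risk(g)\le\lambda$ for some $g\in\cG_u$. The parameter $\lambda$ measures the overlap between the classes. The case $\lambda=0$ is the usual margin assumption of boosting. We study the minimax risk
\[
\M(p,u,\lambda)=\inf_{\hat f}\ \sup_{P\in\cP(p,u,\lambda)}\E\,\AM(\hat f),
\]
where the infimum runs over all learning rules, possibly randomized.

A finitely supported probability $\mu$ on $\cH$ defines a vote and a pseudometric on $\cX$,
\[
v_\mu(x)=\int h(x)\,d\mu(h),\qquad \rho_\mu(x,z)=\mu\{h:h(x)\ne h(z)\}.
\]
The next definition is a packing version of the VC-type condition of \citet{aps}, with the roles of points and functions exchanged.

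\begin{definition}\label{def:dual}
The dictionary has \emph{dual parameters} $(d,A)$, with $d,A\ge1$, if for every such $\mu$ and every $r>0$, any set of points at mutual $\rho_\mu$-distances greater than $r$ has at most $D(r)=\max\{1,(A/r)^d\}$ elements.
\end{definition}

\paragraph{Motivating examples.} Both claims below follow from Theorem~\ref{th:packing}.
\begin{enumerate}
\item The \emph{halfspace dictionary} consists of the $\pm1$ indicators of the open or closed halfspaces of $\R^d$, $d\ge2$. Its votes are the threshold networks with one hidden layer and outer weights bounded in $\ell_1$. It has $V=d+1$, and its dual exponent is the dimension $d$, with $A$ depending only on $d$. By the sign pattern bound of \citet{warren}, the same exponent is valid for balls and for decision trees of fixed depth with linear splits.
\item Every dictionary of VC dimension at most $V$ has dual parameters $(2^{V+1},4e^2)$.
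\end{enumerate}

Our rates are expressed through
\begin{equation}\label{eq:psi}
w=\frac{2d}{d+1},\qquad \Delta=\frac{u^w}{np},\qquad
\psi=\frac u{np}+p^{\frac1{d+1}}\Delta+\lambda^{\frac1{d+2}}\Delta^{\frac{d+1}{d+2}}+\lambda .
\end{equation}
Thus $\Delta$ is the rate predicted by substituting $np$ for $n$.

\section{Learning rates for votes under relative rarity}\label{sec:upper}

\subsection{A Risk Inequality for the Matching Rule}

The rule depends on a radius $r>0$, a step size $\eta>0$ and a retention probability $\theta\in(0,1]$. We say that $z$ is a \emph{$\mu$-control} for $x$ if
\[
\rho_\mu(x,z)\le r\qquad\text{and}\qquad v_\mu(z)\ge v_\mu(x).
\]
The prediction $\hat f(x)$ at a point $x$ is computed as follows.
\begin{enumerate}
\item Let $\mu$ be uniform on the distinct restrictions of the functions of $\cH$ to $S=\{X_1,\dots,X_n,x\}$. Declare all minority examples \emph{active}. Declare each majority example active independently with probability $\theta$.
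\item Look for active indices $i,j$ with $Y_i=1$ and $Y_j=-1$ such that $X_j$ is a $\mu$-control for $X_i$. If there are any, take the first pair $(i,j)$ in lexicographic order, deactivate $i$ and $j$, multiply each weight $\mu(h)$ by
\[
\exp\big(\eta\,(h(X_i)-h(X_j))/2\big),
\]
and renormalize. Repeat until no such pair remains.
\item Predict $-1$ if some active majority example is a $\mu$-control for $x$, and $+1$ otherwise.
\end{enumerate}
For halfspaces in fixed dimension, each prediction takes time polynomial in $n$.

\begin{theorem}\label{th:oracle}
Let $\cH$ have dual parameters $(d,A)$. Let $u\ge1$, $\eta>0$ and $\kappa\in[p/(1-p),1]$, and run the matching rule with
\[
r=\frac{\eta}{2u(\cosh\eta-1)},\qquad \theta=\frac{p}{(1-p)\kappa}.
\]
For every $n\ge1$ and every law $P$ with minority probability $p$,
\[
\E\,\AM(\hat f)\le\inf_{g\in\cG_u}\Big\{P_+\ell_g+\frac1\kappa P_-\ell_g\Big\}
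+\frac1{np}\Big(\frac{2u\Lambda}{\eta}+\kappa D(r)\Big).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
A matched pair is separated by a fraction at most $r$ of the dictionary, and the current vote does not rank it correctly. The total weight therefore grows slowly. A good vote does rank the pair correctly, so some individual weight grows quickly. This limits the number of matches. Next, deleting an unmatched example does not alter the run. An unmatched minority example is then classified correctly, and the unmatched majority examples which are misclassified form an $r$-packing. The details are in Appendix~\ref{app:oracle}.
\end{proof}

The parameter $\kappa$ is the ratio of minority examples to retained majority examples. When the classes are separated, one keeps the whole sample, so that $\kappa\le2p$ and the packing number $D(r)$ is divided by $n$ rather than $np$. For $\eta\le1$ the bound is then of order
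\[
\frac{r\,u^2\log n}{np}+\frac{D(r)}{n}.
\]
Compared with the usual margin bound, the first term has gained a factor $r$, which bounds the variance of a matched comparison. Optimizing the parameters gives the following rates.

\begin{corollary}\label{cor:upper}
Let $\cH$ have dual parameters $(d,A)$.
\begin{enumerate}[label=(\roman*)]
\item For all $n,p,u,\lambda$, we have $\M(p,u,\lambda)\le C\Lambda\psi$, where $C$ depends only on $(d,A)$.
\item If $n\ge2$ and $pu^{d-1}\le n^{-a}$ for some $a>0$, then
\[
\M(p,u,0)\le\Big(\frac{4dV}a+2A^d\Big)\frac u{np}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
For fixed $u$ and large $n$, part (ii) applies whenever $p$ decreases like a power of $n$, which is the regime emphasized by \citet{aps}. The dependence on $u$ is then linear for every VC dictionary, and no logarithm appears.
\end{remark}

\subsection{The Worst Dictionary of a Given VC Dimension}

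Under stronger imbalance, the dual parameters disappear from the rate. The next upper bound uses a variant of the rule in which the pairs are formed without looking at the labels.

\begin{theorem}\label{th:vc}
\begin{enumerate}[label=(\roman*)]
\item For each $V$ there are $\varepsilon>0$ and $n_0$ such that every dictionary of VC dimension at most $V$ satisfies
\[
\M(p,u,0)\le\frac{3Vu}{np}\qquad\text{for all }n\ge n_0,\ p\le n^{-1+\varepsilon},\ u\ge1 .
\]
\item For each $V\ge3$, some dictionary of VC dimension at most $V$ satisfies
\[
\M(p,u,0)\ge\frac1{384}\min\Big\{1,\frac{Vu}{np}\Big\}\qquad\text{for all }n,\ p,\text{ and }u\ge2 .
\]
\end{enumerate}
\end{theorem}

For halfspaces, the linear dependence on $u$ sets in when $p$ is polynomially small in $u$. For the worst dictionary, $1/p$ has to be doubly exponential in $V$. In particular, the dual exponent in Corollary~\ref{cor:upper} reflects a real obstruction.

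\begin{proposition}\label{prop:threshold}
Let $u\ge5$ and $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\log(1/p)\ge2^{V+1}\log(60u)$, then $\M(p,u,0)\le4\Lambda u/(np)$ for every dictionary of VC dimension at most $V$.
\item If $\log(u^2/p)\le2^V/u^4$, then $\M(p,u,0)\ge\frac1{1152}\min\{1,u^2/(np)\}$ for some dictionary of VC dimension at most $V$.
\end{enumerate}
\end{proposition}

\section{Sharp rates for votes of halfspaces}\label{sec:sharp}

Throughout this section $\cH$ is the halfspace dictionary of $\R^d$, $d\ge2$, and the positive constants $c,C$ depend only on $d$. Our main result states that each of the four terms in \eqref{eq:psi} is necessary.

\begin{theorem}[Minimax rate]\label{th:main}
For all $n\ge1$, $p\in(0,1/2]$, $u\ge2$ and $\lambda\in[0,1]$,
\[
c\min\{1,\psi\}\ \le\ \M(p,u,\lambda)\ \le\ C\log(n+2)\min\{1,\psi\}.
\]
For separated classes, that is for $\lambda=0$,
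\[
\psi=\frac u{np}+\frac{u^{2d/(d+1)}}{n\,p^{d/(d+1)}} .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The upper bound is Corollary~\ref{cor:upper}. For the lower bound, we hide $k$ minority atoms of mass about $1/(np)$ among $k/p$ majority atoms of mass about $1/n$. Many atoms of both kinds are never observed, which forces a risk of order $k/(np)$. We place the atoms on a grid of side $L\approx(k/p)^{1/d}$. A Fourier argument shows that any $k$ points of this grid can be separated from the others with $u\approx\sqrt{kL}$. Solving for $k$ gives the second term of $\psi$. The other terms come from variants of this construction; see Appendix~\ref{app:main}.
\end{proof}

\begin{discussion*}
At $p=1/2$ and $\lambda=0$ we recover the rate $u^w/n$, in agreement with \citet{aghm}. In particular, no rule trained on a balanced sample of size about $2np$ can improve on $\Delta$. Now keep $np$ fixed and add majority examples. The risk decreases like $p^{1/(d+1)}$ until $p=u^{1-d}$, and then settles at $u/(np)$. Up to the logarithm, the number of minority examples needed for a given accuracy has been divided by $u^{(d-1)/(d+1)}$. The gain is reduced gradually by overlap: for $\lambda\le\Delta$ the third term of $\psi$ equals $(\lambda/\Delta)^{1/(d+2)}\Delta$. An improvement over $\Delta$ is therefore possible when $\lambda$ is much smaller than $\Delta$, and impossible when $\lambda\ge\Delta$.
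\end{discussion*}

The matching rule does not return a vote. We now show that a vote of moderate norm which fits the majority examples cannot reach the minimax rate, however it is selected.

\begin{theorem}\label{th:erm}
Let $U\ge u\ge1$ satisfy $u^2\ge CU^{2/(d+1)}$ and $n\ge CU^w$. Let $\hat g$ be an estimator with values in $\cG_U$ such that, almost surely under every $P\in\cP(p,u,0)$,
\begin{equation}\label{eq:fit}
\#\{i:Y_i=-1,\ \hat g(X_i)>-1\}\le n/256 .
\end{equation}
Then
\[
\sup_{P\in\cP(p,u,0)}\E\,\AM(\sign\hat g)\ge c\min\big\{1,(u/U)^{2/(d+1)}\Delta\big\}.
\]
\end{theorem}

The balanced empirical risk of \citet{aps} is the average of the two within-class empirical losses. Its constrained minimizers satisfy \eqref{eq:fit}, which leads to the next statement.

\begin{corollary}\label{cor:erm}
Let $u\ge C$ and $n\ge Cu^w$. Suppose that $\hat g$ minimizes either the empirical hinge risk over $\cG_u$, with arbitrary positive class weights, or the balanced empirical logistic or exponential risk over $\cG_{8u}$. Then, for every $p\le1/2$,
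\[
\sup_{P\in\cP(p,u,0)}\E\,\AM(\sign\hat g)\ge c\min\{1,\Delta\}.
\]
\end{corollary}

\section{Illustration: the learning frontier}\label{sec:ill}

Take halfspaces, separated classes, $p=n^{-a}$ and $u=n^b$, with $0<a<1$ and $b>0$. By Theorem~\ref{th:main}, the minimax risk tends to zero if and only if
\[
b<b^*(a)=\min\Big\{1-a,\ \frac{d+1}{2d}-\frac a2\Big\}.
\]
By Corollary~\ref{cor:erm}, the worst-case risk of constrained balanced ERM stays away from zero as soon as
\[
b\ge b^\circ(a)=(1-a)\,\frac{d+1}{2d}.
\]
Indeed, the condition $n\ge Cu^w$ holds for large $n$ when $b<b^*(a)$, and no rule is consistent otherwise. Since $b^\circ(a)<b^*(a)$ for every $a$, there is always a range of margins on which matching is uniformly consistent and class weighting is not. In the plane, for the values of $a$ used in the experiments of \citet{aps}, the two formulas give the following exponents.

\begin{center}
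\begin{tabular}{lccc}
\toprule
 & $a=1/3$ & $a=1/2$ & $a=2/3$\\
\midrule
Minimax frontier $b^*(a)$ & $7/12$ & $1/2$ & $1/3$\\
Balanced ERM fails from $b^\circ(a)$ on & $1/2$ & $3/8$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

For boosting, the size of the minority class is not the effective sample size. Only a cost linear in the inverse margin must be paid in minority examples. The majority can pay the rest, at an exchange rate that we have determined for halfspaces. To benefit from this, the matching rule uses majority examples as neighbors, and we have shown that weighting them in a constrained risk does not suffice.

Some questions remain. Our bounds concern the expected AM risk itself rather than an excess risk, and the tuning uses $p$, $u$ and $\lambda$. The logarithm in Theorem~\ref{th:main} is unnecessary in the range of Corollary~\ref{cor:upper}(ii), but we do not know whether it can always be removed.

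\appendix

\section{Auxiliary results}

We use Sauer's lemma: a class of VC dimension at most $t$ has at most $\sum_{i\le t}\binom Ni$ distinct restrictions to $N$ points. This sum is at most $(N+1)^t$, and at most $(eN/t)^t$ for any real $t\in(0,N]$. In particular, a dictionary has at most $e^\Lambda$ restrictions to $n+1$ points. We also rely on the following two published results.

\begin{theorem}[Packing bounds]\label{th:packing}
Let $\mu$ be a finitely supported probability on $\cH$, let $r\in(0,1]$, and let $Z\subset\cX$ have mutual $\rho_\mu$-distances greater than $r$.
\begin{enumerate}[label=(\roman*)]
\item \textup{\citep{assouad,haussler}} The dual class $\{h\mapsto h(x):x\in\cX\}$ has VC dimension less than $2^{V+1}$. If this dimension is at most $d$, then $|Z|\le e(d+1)(2e/r)^d$, which is at most $(4e^2/r)^d$ for $d\ge1$.
\item \textup{(\citealp{haussler}; see \citealp[Chapter~5]{mat99})} Let $d>1$. If any $t\ge1$ functions of $\cH$ take at most $C_0t^d$ joint values on $\cX$, then $|Z|\le(A/r)^d$, where $A$ depends only on $C_0$ and $d$.
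\end{enumerate}
\end{theorem}

\begin{theorem}[\citealp{mat95}]\label{th:disc}
For $d\ge2$ there is a constant $C_d$ such that every finite set $J\subset\R^d$ admits signs $\tau\in\{-1,1\}^J$ with $|\sum_{x\in J\cap H}\tau_x|\le C_d|J|^{1/2-1/(2d)}$ for every halfspace $H$.
\end{theorem}

\section{Upper bound proofs}

\subsection{Proof of Theorem~\ref{th:oracle}}\label{app:oracle}

Let $(X_i,Y_i,\epsilon_i)_{i\le n+1}$ be independent triples, where $(X_i,Y_i)\sim P$ and $\epsilon_i$ is an independent Bernoulli variable with parameter $\theta$. The initially active indices are $I=\{i:Y_i=1\text{ or }\epsilon_i=1\}$. We call \emph{full run} the execution of steps 1 and 2 of the rule on all $n+1$ labeled examples, with $S=\{X_1,\dots,X_{n+1}\}$. Let $(i_t,j_t)$, $t=1,\dots,T$, be the pairs that it matches. Let $\mu_t$ be the weights after $t$ updates.

\paragraph{Number of matches.}
Set $\delta_t(h)=(h(X_{i_t})-h(X_{j_t}))/2\in\{-1,0,1\}$ and
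\[
W_t=\sum_h\exp\Big(\eta\sum_{t'\le t}\delta_{t'}(h)\Big),
\]
where $h$ runs over the distinct restrictions to $S$. Then $W_0\le e^\Lambda$. By the definition of a control, $\mu_{t-1}(\delta_t)\le0$ and $\mu_{t-1}(\delta_t^2)\le r$. For $\delta\in\{-1,0,1\}$ we have $e^{\eta\delta}=1+\delta\sinh\eta+\delta^2(\cosh\eta-1)$. Hence
\[
\frac{W_t}{W_{t-1}}=\mu_{t-1}(e^{\eta\delta_t})\le1+r(\cosh\eta-1)=1+\frac\eta{2u}.
\]
Each term of $W_T$ is at most $W_T$, so that
\begin{equation}\label{eq:mw}
\sum_{t\le T}\delta_t(h)\le\frac\Lambda\eta+\frac T{2u}\qquad\text{for all }h\in\cH .
\end{equation}
Fix $g=b+\sum_l\beta_lh_l\in\cG_u$ and let $\Xi=\sum_{i\in I}\ell_g(X_i,Y_i)$. We have $Y_ig(X_i)\ge1-\ell_g(X_i,Y_i)$, and no index is matched twice. Together with \eqref{eq:mw}, this gives
\[
2T-\Xi\le\sum_{t\le T}\big(g(X_{i_t})-g(X_{j_t})\big)=2\sum_l\beta_l\sum_{t\le T}\delta_t(h_l)\le\frac{2u\Lambda}\eta+T .
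\]
Since $(1-p)\theta=p/\kappa$, taking expectations yields
\begin{equation}\label{eq:T}
\E T\le\frac{2u\Lambda}\eta+(n+1)p\Big(P_+\ell_g+\frac1\kappa P_-\ell_g\Big).
\end{equation}

\paragraph{Leave-one-out errors.}
Let $\hat Y_i$ be the prediction at $X_i$ of the rule trained on the other $n$ triples, kept in their order. This computation uses the same set $S$ as the full run, and hence the same initial weights.

Suppose that $i\in I$ is not matched in the full run. At each step of that run, the first eligible pair does not contain $i$, so it is still first after $i$ is deleted. By induction, both runs match the same pairs and stop with the same weights $\mu_T$. Thus $\hat Y_i=-1$ if and only if $X_i$ has a $\mu_T$-control among the unmatched majority examples with index in $I\setminus\{i\}$.

If $Y_i=1$ there is no such control, because the full run has stopped. Therefore
\[
F_+:=\#\{i:Y_i=1,\ \hat Y_i=-1\}\le T .
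\]
Now let $i\ne j$ be unmatched majority indices in $I$ with $\rho_{\mu_T}(X_i,X_j)\le r$. The point with the larger value of $v_{\mu_T}$, or either one in case of a tie, is a control for the other. So $\hat Y_i$ and $\hat Y_j$ are not both equal to $+1$. We view $\mu_T$ as a probability on $\cH$ by choosing one function for each restriction. Definition~\ref{def:dual} then gives
\[
F_-:=\#\{i\in I:Y_i=-1,\ \hat Y_i=1\}\le T+D(r).
\]

\paragraph{From counts to risks.}
Each triple is independent of the sample used to predict its label, and $\epsilon_i$ is independent of $(Y_i,\hat Y_i)$. Hence
\[
\E F_+=(n+1)p\,\E P_+(\hat f=-1),\qquad \E F_-=(n+1)\frac p\kappa\,\E P_-(\hat f=1).
\]
As $\kappa\le1$, we obtain
\[
\E\,\AM(\hat f)=\frac{\E F_++\kappa\,\E F_-}{2(n+1)p}\le\frac{\E T+\kappa D(r)}{(n+1)p},
\]
and \eqref{eq:T} completes the proof.\qed

\subsection{Proofs of Corollary~\ref{cor:upper} and Proposition~\ref{prop:threshold}(i)}

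For part (i) of the corollary, take $\eta=\min\{1,(\kappa u^{d-1})^{-1/(d+1)}\}$. Since $\cosh\eta-1\le\eta^2$ for $\eta\le1$, we have $r\ge1/(2u\eta)$ and $D(r)\le1+(2Au\eta)^d$. The choice of $\eta$ ensures that
\[
\kappa\le u/\eta,\qquad\kappa(u\eta)^d\le u/\eta,\qquad u/\eta\le u+\kappa^{1/(d+1)}u^w .
\]
Theorem~\ref{th:oracle} therefore gives
\[
\M(p,u,\lambda)\le\frac{2\lambda}\kappa+\big(2\Lambda+1+(2A)^d\big)\Big(\frac u{np}+\kappa^{1/(d+1)}\Delta\Big).
\]
Let $\kappa$ be the point of $[p/(1-p),1]$ closest to $\kappa_0=(\lambda/\Delta)^{(d+1)/(d+2)}$. We bound $\lambda/\kappa$ and $\kappa^{1/(d+1)}\Delta$ in three cases. If $\kappa=\kappa_0$, both equal $\lambda^{1/(d+2)}\Delta^{(d+1)/(d+2)}$. If $\kappa_0>1$, both are at most $\lambda$. If $\kappa_0<p/(1-p)$, both are at most $(2p)^{1/(d+1)}\Delta$. Since $\Lambda\ge1$, part (i) follows.

For part (ii), take $\kappa=p/(1-p)\le2p$ and $\eta=(a/d)\log n$. Because $n+2\le n^2$, we have $2u\Lambda/\eta\le4dVu/a$. The inequality $\cosh\eta-1\le\eta e^\eta/2$ gives $r\ge e^{-\eta}/u$. Hence $\kappa D(r)\le2p(Au)^dn^a\le2A^du$, as required.

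For Proposition~\ref{prop:threshold}(i), take $\kappa=p/(1-p)$, $\eta=1$ and $(d,A)=(2^{V+1},4e^2)$. Then $r\ge1/(2u)$ and $\kappa D(r)\le2p(60u)^d\le2\le2u\Lambda$.\qed

\subsection{Proof of Theorem~\ref{th:vc}(i)}

Let $(d,A)=(2^{V+1},4e^2)$ and $r=n^{-1/(d+1)}$. The rule inserts the query at a uniformly random position in the sample. For a query drawn from $P$, this produces an i.i.d.\ list $(X_i,Y_i)_{i\le n+1}$ and an independent uniform index whose label is hidden.

\paragraph{Forming pairs.} This step is the argument of \citet{cw}, and it uses only the ordered list of covariates. Say that $h$ \emph{cuts} $\{i,j\}$ if $h(X_i)\ne h(X_j)$. Give weight one to each restriction of $\cH$ to the list, and let $\mu$ denote the normalized weights. While two unpaired indices satisfy $\rho_\mu(X_i,X_j)\le r$, pair the first two such indices and double the weight of each restriction that cuts them. At the end, at most $D(r)$ indices are unpaired and the total weight is at most $e^\Lambda(1+r)^n$. Every $h$ therefore cuts at most $\chi=2(\Lambda+nr)$ pairs. For each set $F$ of pairs that are all cut by a single function of $\cH$, fix such a function $h_F$, again without using the labels.

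\paragraph{Prediction.} Call a pair \emph{mixed} if its two labels differ. At index $i$, the rule predicts $+1$ in the following cases, and $-1$ otherwise:
\begin{enumerate}[label=(\alph*)]
\item $i$ is unpaired, or its partner has label $+1$;
\item the pair of $i$ is cut by $h_F$, for some set $F$ of fewer than $5V$ mixed pairs, none of which contains $i$.
\end{enumerate}
This does not use $Y_i$. Let $F_+$ and $F_-$ be the numbers of minority and majority indices at which the prediction is wrong.

\paragraph{False negatives.} Each false negative belongs to a mixed pair. Let $J$ be the set of these pairs, so that $|J|=F_+$. Suppose that some $h$ cuts all the pairs of a set $J'\subset J$ with $|J'|=5V$. For each proper subset $F$ of $J'$, the function $h_F$ is defined. It cuts no pair of $J'\setminus F$, since (b) would otherwise apply to the false negative in that pair. Together with $h$, these functions have $32^V$ distinct restrictions to at most $10V$ points. This contradicts Sauer's lemma, because $10e<32$. So every $h$ cuts fewer than $5V$ pairs of $J$.

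Let $g=b+\sum_l\beta_lh_l\in\cG_u$ have zero hinge risk. Almost surely, its values at the two points of a mixed pair differ by at least $2$. The functions $h_l$ that cut this pair thus have total coefficient at least $1$. Summing over $J$ gives $F_+\le5Vu$.

\paragraph{False positives.} Let $N_+$ be the number of minority indices. There are at most $(N_++1)^{5V}$ sets of fewer than $5V$ mixed pairs, so
\[
F_-\le D(r)+N_++2\chi(N_++1)^{5V}.
\]
The $j$-th factorial moment of $N_+$ is at most $(2np)^j$. It follows that $\E F_-\le C_V(1+np)^{5V}n^{d/(d+1)}$, where $C_V$ depends only on $V$. The expected AM risk of the rule equals
\[
\frac{\E F_+}{2(n+1)p}+\frac{\E F_-}{2(n+1)(1-p)}\le\frac1{np}\Big(\frac{5Vu}2+C_V(1+np)^{5V+1}n^{-1/(d+1)}\Big).
\]
Set $\varepsilon=1/((d+1)(5V+2))$. If $np\le n^\varepsilon$, the last term in the parentheses is at most $C_V2^{5V+1}n^{-\varepsilon}$. This is at most $1/2$ for large $n$.\qed

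\section{Lower bound proofs}

\subsection{Intermediate results}

A finite set $G\subset\cX$ is called \emph{$(k,u)$-rich} if, for every $B\subset G$ with $|B|\le k$, some $g\in\cG_u$ satisfies $g=1$ on $B$ and $g\le-1$ on $G\setminus B$. We shall often use that $\lfloor t\rfloor-1\ge t/3$ for $t\ge2$.

\begin{lemma}\label{lem:hide}
Let $k\ge1$ and $s\ge2$ be integers, and suppose that there is a $(k+1,u)$-rich set with at least $ks+2$ points. If \textup{(a)} $sp\ge1$ or \textup{(b)} $k\le snp\lambda$, then
\[
\M(p,u,\lambda)\ge\frac1{32}\min\Big\{1,\frac k{np}\Big\}.
\]
\end{lemma}

\begin{proof}
In the rich set, choose disjoint blocks $G_1,\dots,G_k$ of size $s$ and two further points $x_+,x_-$. Let $\alpha=\min\{1/k,1/(4np)\}$. For $z\in G_1\times\dots\times G_k$, define a law $P^z$ with minority probability $p$ as follows. The law $P_+^z$ gives mass $\alpha$ to each $z_i$ and its remaining mass to $x_+$. In case (a), $P^z_-$ gives mass $\alpha/s$ to each point of the blocks other than $z_1,\dots,z_k$. In case (b), it gives mass $\alpha/s$ to every point of the blocks. In both cases its remaining mass is at $x_-$.

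Apply richness to $B=\{x_+,z_1,\dots,z_k\}$. The resulting vote has balanced hinge risk $0$ in case (a), and $k\alpha/s\le\lambda$ in case (b). Hence $P^z\in\cP(p,u,\lambda)$.

If $z$ and $z'$ differ in one coordinate, the total variation distance between $P^z$ and $P^{z'}$ is $p\alpha+(1-p)\alpha/s$ in case (a), and $p\alpha$ in case (b). Both are at most $2p\alpha\le1/(2n)$. The laws of the two samples are thus at distance at most $1/2$.

Fix a rule $\hat f$, a block $G_i$, and the coordinates $z_j$ for $j\ne i$. Write $\PP_x$ for the probability when $z_i=x$. Averaged over $z_i$, the contribution of $G_i$ to the expected AM risk is at least
\begin{align*}
&\frac1{2s}\sum_{x\in G_i}\Big(\alpha\,\PP_x(\hat f(x)=-1)+\frac\alpha s\sum_{x'\in G_i\setminus\{x\}}\PP_x(\hat f(x')=1)\Big)\\
&\qquad\ge\frac\alpha{2s^2}\sum_{x\ne x'}\Big(\PP_x(\hat f(x)=-1)+\PP_{x'}(\hat f(x)=1)\Big)
\ge\frac\alpha{2s^2}\cdot\frac{s(s-1)}2\ge\frac\alpha8 ,
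\end{align*}
where the last sum is over ordered pairs of points of $G_i$. Averaging over the other coordinates and summing over the blocks gives $\M(p,u,\lambda)\ge k\alpha/8$.
\end{proof}

Inequality \eqref{eq:energy} below is a lattice case of estimates due to \citet{alexander} and \citet{ball}. We include its short proof.

\begin{lemma}\label{lem:grid}
For the halfspace dictionary, there is $c_0\in(0,1]$, depending only on $d$, such that the grid $G=\{1,\dots,L\}^d$ is $(k,u)$-rich whenever $kL\le c_0u^2$.
\end{lemma}

\begin{proof}
Let $\omega\in\R^G$ satisfy $\sum_x\omega_x=0$, and set $R=L\sqrt d$. Draw $h(x)=\sign(\langle\zeta,x\rangle-t)$, where $\zeta$ is uniform on the unit sphere and $t$ is independent and uniform on $[-R,R]$. With $a_d=\E|\zeta_1|$, we have $\E[h(x)h(x')]=1-a_d\|x-x'\|/R$ for $x,x'\in G$. By rotation invariance and scaling, there is $b_d>0$ such that
\[
\|x\|=b_d\int_{\R^d}\frac{1-\cos\langle\xi,x\rangle}{\|\xi\|^{d+1}}\,d\xi\qquad\text{for all }x\in\R^d .
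\]
Write $\hat\omega(\xi)=\sum_x\omega_xe^{\mathrm i\langle\xi,x\rangle}$. Since $\omega$ sums to zero,
\[
\E\Big(\sum_x\omega_xh(x)\Big)^2=-\frac{a_d}R\sum_{x,x'}\omega_x\omega_{x'}\|x-x'\|
=\frac{a_db_d}R\int_{\R^d}\frac{|\hat\omega(\xi)|^2}{\|\xi\|^{d+1}}\,d\xi
\ge\frac{a_db_d(2\pi)^d}{R(\pi\sqrt d)^{d+1}}\|\omega\|_2^2 .
\]
The last step restricts the integral to $[-\pi,\pi]^d$ and applies Parseval's identity. As $\cH=-\cH$, there is $c'>0$, depending only on $d$, such that
\begin{equation}\label{eq:energy}
\max_{h\in\cH}\sum_x\omega_xh(x)\ge c'L^{-1/2}\|\omega\|_2 .
\end{equation}

The restrictions of $\cG_u$ to $G$ form a closed convex set $\mathcal K\subset\R^G$, the sum of a polytope and the line of constant vectors. If $y\notin\mathcal K$, some $\omega\ne0$ satisfies $\langle\omega,y\rangle>\sup_{g\in\mathcal K}\langle\omega,g\rangle$. The supremum is finite, so $\omega$ sums to zero. Then \eqref{eq:energy} and the Cauchy--Schwarz inequality give $\|y\|_2>c'uL^{-1/2}$. Consequently $2\cdot\mathbf 1_B\in\mathcal K$ whenever $4|B|L\le(c'u)^2$. Subtracting the constant $1$ proves the lemma, with $c_0=\min\{1,(c')^2/4\}$.
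\end{proof}

Given signs $\sigma$ on a set of points, say that a score $g$ \emph{fails} at $x$ if $\sigma_x=-1$ and $g(x)>-1$, or if $\sigma_x=1$ and $g(x)<0$.

\begin{lemma}\label{lem:hard}
For the halfspace dictionary with $d\ge2$, there is $C_1\ge1$, depending only on $d$, with the following property. If $U\ge1$ and $G\subset\R^d$ has $N\ge C_1U^w$ points, then there are signs $\sigma\in\{-1,1\}^G$ for which every $g\in\cG_U$ fails at more than $N/16$ points.
\end{lemma}

\begin{proof}
Call a sign pattern on $J\subset G$ \emph{attainable} if some $g\in\cG_U$ fails nowhere on $J$. Suppose that all patterns on a nonempty set $J$ are attainable. Take the signs $\tau$ of Theorem~\ref{th:disc}, and set $\delta=C_d|J|^{1/2-1/(2d)}$. Then $|\sum_x\tau_x|\le\delta$, and $|\sum_x\tau_xh(x)|\le2\delta$ for all $h\in\cH$.

If $\tau$ is constant, then $|J|\le\delta$. Otherwise, let $g$ attain $\tau$. The function $g+1/2$ takes both signs, so its intercept is at most $U$ in absolute value. Hence
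\[
\frac{|J|}2\le\sum_{x\in J}\tau_x\Big(g(x)+\frac12\Big)\le3U\delta .
\]
In both cases $|J|\le6U\delta$, that is, $|J|\le(6C_dU)^w$. This is at most $N/16$ when $C_1\ge16(6C_d)^w$.

We now count the $\sigma\in\{-1,1\}^G$ for which some $g$ fails on a set $E$ of at most $N/16$ points. There are at most $(16e)^{N/16}$ choices for $E$, and at most $2^{N/16}$ choices for the signs on $E$. The attainable patterns on $G\setminus E$ form a class of VC dimension at most $N/16$, so there are at most $(16e)^{N/16}$ of them. The total is at most $(512e^2)^{N/16}<2^N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

The upper bound follows from Corollary~\ref{cor:upper}(i) and from $\M\le1$. For the lower bound, it is enough to treat each term of $\psi$ separately.

\paragraph{The term $u/(np)$.} Let $G$ be a finite subset of a circle. For each $x\in G$, some $h_x\in\cH$ equals $1$ at $x$ and $-1$ elsewhere on $G$. The votes $-1+\sum_{x\in B}(1+h_x)$ show that $G$ is $(\lfloor u\rfloor,u)$-rich, whatever its size. Lemma~\ref{lem:hide}(a) with $k=\lfloor u\rfloor-1\ge u/3$ gives
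\begin{equation}\label{eq:circle}
\M(p,u,\lambda)\ge\frac1{96}\min\Big\{1,\frac u{np}\Big\}.
\end{equation}

\paragraph{The term $\lambda$.} Take two points $x_+\ne x_-$. Let $P_+$ be concentrated at $x_+$, and let $P_-$ give mass $\lambda$ to $x_+$ and $1-\lambda$ to $x_-$. A halfspace that separates the two points has balanced hinge risk $\lambda$. Every classifier has AM risk at least $\lambda/2$.

\paragraph{The two remaining terms.} Let $c_1=c_0/12$. We claim that
\begin{equation}\label{eq:claim}
\M(p,u,\lambda)\ge\frac1{96}\min\big\{1,c_1t^{-1/(d+1)}\Delta\big\}
\end{equation}
for every real $t\ge2$ such that $tp\ge1$ or $\lambda t^{(d+2)/(d+1)}\ge\Delta$.

Set $K=c_1u^wt^{-1/(d+1)}$. If $K<1$, the claim follows from \eqref{eq:circle}. Otherwise let $k=\lfloor K\rfloor\ge K/2$, $s=\lceil t\rceil$ and $L=\lceil(ks+2)^{1/d}\rceil$. Since $ks+2\le3Kt$, we have $L\le6(Kt)^{1/d}$, and so
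\[
(k+1)L\le12K^{(d+1)/d}t^{1/d}=12c_1^{(d+1)/d}u^2\le c_0u^2 .
\]
By Lemma~\ref{lem:grid}, the grid of side $L$ is $(k+1,u)$-rich, and it has at least $ks+2$ points. If $tp\ge1$, condition (a) of Lemma~\ref{lem:hide} holds. In the other case, $k/(np)\le t^{-1/(d+1)}\Delta\le\lambda s$, which is condition (b). This proves \eqref{eq:claim}.

The choice $t=1/p$ gives the term $p^{1/(d+1)}\Delta$. If $0<\lambda\le\Delta$, the choice $t=2(\Delta/\lambda)^{(d+1)/(d+2)}$ gives the term $\lambda^{1/(d+2)}\Delta^{(d+1)/(d+2)}$. If $\lambda=0$ or $\lambda>\Delta$, this last term is at most $\lambda$, which has already been treated.\qed

\subsection{Proofs of Theorem~\ref{th:erm} and Corollary~\ref{cor:erm}}

Let $G$ be the grid of side $L=\lceil C_1^{1/d}U^{2/(d+1)}\rceil$, and let $N=L^d\ge C_1U^w$. If $C$ is large enough, the assumptions give $n\ge2048N$ and $c_0u^2/L\ge2$. Set
\[
k=\lfloor c_0u^2/L\rfloor-1\ge\frac{c_0u^2}{3L},\qquad\alpha=\min\Big\{\frac1k,\frac1{4np}\Big\}.
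\]
Take the signs $\sigma$ of Lemma~\ref{lem:hard} and let $G_\pm=\{x:\sigma_x=\pm1\}$. Applying that lemma to the constant scores $-1$ and $0$ shows that both sets are nonempty.

Let $P_-$ be uniform on $G_-$. Fix $z_0\in G_+$, and draw $z_1,\dots,z_k$ independently from the uniform law $\nu$ on $G_+$. A minority covariate is generated by picking an index and returning the corresponding point. Each index $j\in\{1,\dots,k\}$ is picked with probability $\alpha$, and the index $0$ with probability $1-k\alpha$. By Lemma~\ref{lem:grid}, the resulting law belongs to $\cP(p,u,0)$ for all values of the $z_j$.

Call $x\in G_-$ \emph{light} if it appears fewer than $n/(4N)$ times in the sample. Its number of appearances is binomial with mean at least $n/(2N)$. By Chebyshev's inequality, $x$ is light with probability at most $8N/n\le1/256$. By Markov's inequality, the event $F$ that at most $N/64$ points are light has probability at least $3/4$.

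By \eqref{eq:fit}, $\hat g$ fails at no more than $(n/256)(4N/n)=N/64$ points of $G_-$ that are not light. On $F$, it therefore fails at no more than $N/32$ points of $G_-$. It must then fail at more than $N/32$ points of $G_+$, so that $\nu(\hat g<0)\ge1/32$.

For $1\le j\le k$, let $E_j$ be the event that the index $j$ is never picked. Its probability is at least $1-np\alpha\ge3/4$. The event $E_j$ is determined by variables independent of $z_j$, and on $E_j$ the sample does not involve $z_j$. Integrating over $z_j$ first, we get
\[
\PP(\hat g(z_j)<0)\ge\E\big[\mathbf 1_{E_j}\,\nu(\hat g<0)\big]\ge\frac{\PP(E_j\cap F)}{32}\ge\frac1{64}.
\]
Averaged over $z_1,\dots,z_k$, the expected AM risk is thus at least $k\alpha/128\ge\min\{1,k/(np)\}/512$. Finally, $k\ge cu^2U^{-2/(d+1)}=cu^w(u/U)^{2/(d+1)}$. This proves the theorem.

For the corollary we apply the theorem with $U=u$ or $U=8u$, and it remains to check \eqref{eq:fit}. Let $g^*\in\cG_u$ satisfy $Yg^*(X)\ge1$ almost surely. Any weighted empirical hinge risk vanishes at $g^*$. It therefore vanishes at $\hat g$, and the count in \eqref{eq:fit} is zero.

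For the losses $\log(1+e^{-yg(x)})$ and $e^{-yg(x)}$, the score $8g^*$ has balanced empirical risk at most $e^{-8}$, and hence so does $\hat g$. (If a class is absent from the sample, the minimum may not be attained, and we let $\hat g$ be any element of $\cG_{8u}$ satisfying this bound.) The average loss of $\hat g$ on the majority examples is then at most $2e^{-8}$. Each example counted in \eqref{eq:fit} has loss greater than $0.3$. Their proportion among the majority examples is thus at most $2e^{-8}/0.3<1/256$.\qed

\subsection{Proofs of Theorem~\ref{th:vc}(ii) and Proposition~\ref{prop:threshold}(ii)}

For Theorem~\ref{th:vc}(ii), let $\cX=\mathbb N$ and $v=\lfloor(V-1)/2\rfloor\ge V/4$. Let $\cH$ consist of the functions $\pm(2\cdot\mathbf 1_B-1)$ with $|B|\le v$. None of them splits $2v+2$ points evenly, so the VC dimension is at most $2v+1\le V$. A set of at most $v\lfloor u\rfloor$ points is a disjoint union of at most $\lfloor u\rfloor$ sets of size at most $v$. As for the circle, every finite set is therefore $(v\lfloor u\rfloor,u)$-rich. We conclude by Lemma~\ref{lem:hide}(a), with $k=v\lfloor u\rfloor-1\ge Vu/12$.

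For Proposition~\ref{prop:threshold}(ii), let $Q=2^{V-1}$ and $\cX=\{-1,1\}^Q$. Let $\cH$ consist of the coordinate functions and their opposites. It has $2^V$ elements, so its VC dimension is at most $V$. Set
\[
K=\lfloor u^2/12\rfloor\ge2,\qquad k=K-1\ge u^2/36,\qquad N=k\lceil1/p\rceil+2\le u^2/p .
\]
Draw $N$ independent uniform points of $\cX$. By Hoeffding's inequality, the probability that two of them satisfy $|\langle x,x'\rangle|>Q/(4K)$ is at most $N^2\exp(-Q/(32K^2))$. This is less than one, because
\[
Q\ge\tfrac12u^4\log(u^2/p)>64K^2\log N .
\]
We may thus fix a set $G$ of $N$ points whose pairwise inner products are at most $Q/(4K)$ in absolute value.

Let $B\subset G$ with $1\le|B|\le K$, and let $\Gamma=(\langle x,x'\rangle/Q)_{x,x'\in B}$. The absolute row sums of $\Gamma-\mathrm{Id}$ are at most $1/4$. The system $\Gamma\gamma=(3,\dots,3)^\top$ therefore has a solution with $\|\gamma\|_\infty\le4$. Put
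\[
\beta=\frac1Q\sum_{x'\in B}\gamma_{x'}x',\qquad g(x)=-2+\langle\beta,x\rangle .
\]
Then $g=1$ on $B$, and $g\le-2+4K/(4K)=-1$ on $G\setminus B$. Moreover,
\[
\|\beta\|_1^2\le Q\|\beta\|_2^2=\gamma^\top\Gamma\gamma\le12K\le u^2,
\]
so that $g\in\cG_u$. For $B=\emptyset$ we take $g=-1$. Hence $G$ is $(k+1,u)$-rich, and Lemma~\ref{lem:hide}(a) with $s=\lceil1/p\rceil$ gives the result.\qed

\end{document}
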